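# Near-Optimal Tethered Multi-Goal Planning in Polygonal Environments in Polynomial Time: The Workspace as a Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** The central result of this paper is a fully polynomial approximation scheme for tethered multi-goal visiting (TMV) that never exceeds the given tether length. We consider one robot in a planar polygonal environment, with a taut tether that may cross itself. Running times count real arithmetic operations. Existing optimal TMV solvers list the admissible configurations at the goals, and there can be exponentially many. We instead describe the workspace by a stack machine of polynomial size and obtain four results.

(a) For a circular omni-directional robot, a TMV motion at most $1+\varepsilon$ times longer than optimal is found in time polynomial in the number of obstacle vertices, the number of goals and $1/\varepsilon$, independently of the tether length.

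(b) Exact TMV is weakly NP-hard. It is polynomial when the tether is at least as long as the shortest untethered path from the base through the goals in order.

(c) The approximation scheme applies to any robot and mission given by a finite directed graph of straight and circular moves with non-negative costs.

(d) With positive costs, it extends to perpetual patrols with minimum long-run cost per round. The time is then also polynomial in the logarithm of the ratio between the largest and smallest edge costs.

**Index Terms:** Tethered Path Planning, Multi-Goal Planning, Persistent Monitoring, Approximation Schemes

## I. Introduction

A cable supplies power and communication indefinitely, so tethered robots are natural candidates for inspection rounds and permanent monitoring. The cable also records how the robot has passed the obstacles. A leg that is cheap now may leave too little cable for a later goal, or may be expensive to undo.

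Yang, Xiong and Wang [1] formulated this difficulty as *tethered multi-goal visiting* (TMV). The robot must visit $N$ goals in order and return with its tether retracted, never using more than a length $L$ of tether. They showed that the *workspace*, the set of admissible configurations, is convex. The best motion between two given configurations is therefore obtained by shortening a curve.

It remains to choose the configurations. Their solver, like the later one of Liu et al. [2], starts from the list of admissible configurations at each goal. With $n$ obstacle vertices, this list can have $2^{\Omega(n)}$ entries (Remark 22). To our knowledge, neither NP-hardness nor a polynomial-time approximation scheme was known for TMV.

In this paper we prove both. The vertices touched by a taut tether form a stack. While a contact remains in place, the contacts before it affect the robot only through the last tether segment and the length of cable they consume. A portion of motion can thus be computed once and reused above exponentially many tether states. We approximate the cost of such a portion but record its cable requirement exactly. Under the assumptions of Section III, this gives the following results.

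1. TMV has a fully polynomial approximation scheme with no relaxation of $L$ (Theorem 16). Its exact solution is NP-hard (Theorem 21).
2. The scheme works on every finite mission graph (Theorem 14). This covers lattices with heading or speed constraints, time or energy costs, and tasks described by finite automata. Convexity is not needed.
3. Perpetual patrols with positive edge costs also have such a scheme, with an additional polynomial dependence on the logarithm of the spread of those costs (Theorem 20). Repeating the best single round does not suffice (Remark 17).

Section II reviews earlier work and Section III defines the problems. Section IV establishes the stack structure. Section V uses convexity to make the continuous problems finite. Section VI gives the algorithms, Section VII proves hardness, and Section VIII concludes.

## II. Related Works

### A. Tethered Path Planning to a Single Goal

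For a point robot among polygons, Xavier [3] and Brass, Vigan and Xu [4] gave polynomial algorithms for the shortest admissible path to one goal. Teshnizi and Shell [5] organised configurations into visibility cells indexed by tether contacts. Our cells follow this geometric idea.

Other planners search a homotopy-augmented graph [6], possibly with heuristics [7], or construct a simplicial model of part of the universal cover [8]. These structures represent different homotopy classes separately and can be exponentially large.

### B. Tethered Multi-Goal Planning

McCammon and Hollinger [9] treated the tethered travelling salesman problem (TTSP), where the visiting order is free, by integer programming. The TMV solver of [1] uses dynamic programming over goal configurations. It is polynomial in their number, rather than in the size of the environment. The method of [2] accelerates their collection using a convex dissection. Our algorithms do not construct these sets.

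### C. Optimisation over Stack Machines

Summarising a computation between a push and its matching pop is classical [10], as are shortest paths under a context-free constraint [11], [12]. Minamide [13] computes minimum stack heights. Chatterjee and Velner [14] study mean-payoff objectives in pushdown systems. Here a cost must be optimised under a prescribed bound on a weighted stack height.

We borrow the rounding of one criterion from constrained and multi-objective shortest paths [15], [16]. The composition of trees with a hole in Section VI-C comes from tree contraction [17]. The additional difficulty there is to keep the height constraint exact.

## III. Problem Modelling

We work under the following assumptions.

1. The obstacle-free environment $\mathcal M_{\rm free}$ is a compact connected planar region bounded by disjoint simple polygons. Its vertex set is $V$, with $|V|=n$.
2. The tether joins a base point $p_0\in\mathcal M_{\rm free}\setminus V$ to one point of the robot, called the robot's location.
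3. The tether is taut, meaning locally shortest, and has no thickness.
4. The tether may cross itself, the robot and the base. The problem statements of [1] allow self-crossing, although its implementation discards such tethers.

As is customary for Euclidean shortest paths, arithmetic, comparisons, square roots and evaluation of arc lengths take unit time. Motions are returned as straight-line programs, that is, lists of concatenation instructions in which a repeated portion is stored once. Throughout, $0<\varepsilon\le1$.

### A. Terminologies and Notations

**Definition 1.** (Configuration) Let $X$ be the universal cover of $\mathcal M_{\rm free}$ with its length metric. A *configuration* is a point of $X$. The *home configuration* is a fixed lift $\tilde p_0$ of $p_0$. The tether length $D(y)$ of a configuration $y$ is its distance from $\tilde p_0$. A motion is *admissible* if $D\le L$ along its lift.

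**Remark 2.** (Taut Curves) We use the following standard facts [18], [19]. The space $X$ is proper and CAT(0). Every taut curve in $X$ is the unique shortest curve between its ends, and $D$ is convex along it. The taut curves are exactly the polygonal curves that bend only at vertices, with an angle of at least $\pi$ measured inside the environment.

**Definition 3.** (Mission Graph) A *mission graph* is a finite directed multigraph $G=(Q,E)$. Each state $q$ has a location $x(q)$. Each edge $e$ from $q$ to $q'$ has

- a *trace* in $\mathcal M_{\rm free}$ from $x(q)$ to $x(q')$, which is a point, a segment or a circular arc;
- a cost $c(e)\ge0$;
- a mark $m(e)\in\{0,1\}$, signalling the completion of a round.

The initial state $q_0$ is located at $p_0$, in the home configuration.

Many states may share a location, so a state can encode heading, speed and task progress. The graph contains no information about the tether.

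### B. Problem Statement

For a circular robot of radius $r\ge0$, tethered at its centre, let $\mathcal C$ be the set of collision-free locations. Touching an obstacle is permitted. The points $p_0,p_1,\dots,p_N$ lie in $\mathcal C$, and we may assume consecutive ones are distinct.

**Problem 4.** (Tethered Multi-Goal Visiting, TMV [1]) Find a shortest admissible motion in $\mathcal C$ that starts in the home configuration, visits $p_1,\dots,p_N$ in order, and ends in the home configuration. In TTSP the order is free.

**Problem 5.** (Tethered Patrol) For $N\ge2$, find an infinite admissible motion in $\mathcal C$ that starts at home and visits $p_1,\dots,p_N$ cyclically. Minimise $\liminf_j g_j/j$, where $g_j$ is the distance travelled by the end of round $j$.

**Problem 6.** (Tethered Missions) Let a mission graph be given.

- In a *finite mission*, a final state $q_f\ne q_0$ located at $p_0$ is specified. Find a cheapest admissible walk from $q_0$ to $q_f$ that ends in the home configuration.
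- In a *perpetual mission*, all costs are positive. Find an admissible walk from $q_0$ with infinitely many marks. Minimise $\liminf_j c_j/j$, where $c_j$ is the cost up to the $j$-th mark.

## IV. Stack Structure of the Tethered Robot Workspace

### A. Words and Runs

**Definition 7.** (Links, Cells and Words) A *link* is a directed segment $\gamma=(u,v)\subset\mathcal M_{\rm free}$ with $u\in V\cup\{p_0\}$, $v\in V\setminus\{u\}$, and no vertex in its relative interior. Its *head* is $v_\gamma=v$ and its length is $\ell(\gamma)$. Its *cell* is
$$Z_\gamma=\{x:\ vx\subset\mathcal M_{\rm free}\text{ and the curve }uvx\text{ is taut}\}.$$
We add a bottom symbol $\bot$ with head $p_0$ and length $0$. Its cell consists of the points visible from $p_0$. There are at most $n^2+1$ symbols in all.

A link $\gamma'$ *follows* $\gamma$ if it starts at $v_\gamma$ and $v_{\gamma'}\in Z_\gamma$. It *grazes $\gamma$ at $x$* if, in addition, $x\in Z_\gamma$ and $v_{\gamma'}$ lies on the segment $v_\gamma x$. In that case also $x\in Z_{\gamma'}$.

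A *word* is a sequence $w=\bot\gamma_1\cdots\gamma_k$ in which each link follows its predecessor. Its last symbol is its *top*, and $|w|=\sum_i\ell(\gamma_i)$.

Let $w$ have top $\gamma$ and let $x\in Z_\gamma$. The curve through the heads of $w$ and then to $x$ is taut. We write $[w,x]$ for the endpoint of its lift from $\tilde p_0$. By Remark 2,
$$D([w,x])=|w|+|x-v_\gamma|.\tag{1}$$

**Lemma 8.** Every configuration has the form $[w,x]$. Moreover, $[w,x]=[w',x]$ if and only if one word is obtained from the other by appending links, each grazing its predecessor at $x$.

*Proof.* Listing the vertices met by the taut tether gives a word. Appending a grazing link does not change the curve.

Conversely, suppose $[w,x]=[w',x]$. The two taut curves coincide by uniqueness. Links have no interior vertices, so each word lists an initial part of the sequence of vertices met by this curve. Hence one word, say $w$, is a prefix of the other. The remaining heads lie in order on the segment from the last head of $w$ to $x$. ∎

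We now subdivide the mission graph. Consider the arrangement of the $O(n^2)$ lines through pairs of points of $V\cup\{p_0\}$. A cell is a visibility region, intersected with a closed cone in the case of a link. It is therefore closed and is a union of faces of this arrangement, of dimensions zero, one and two.

Cut each trace at its isolated intersections with the lines. Share its cost equally among the pieces and put its mark on the last piece. This enlarges $G$ by a factor $O(n^2)$. From now on, *a cell that contains the midpoint of a trace contains the whole trace*.

A *position* is a pair $(w,q)$ with $x(q)$ in the cell of the top $\gamma$ of $w$. A *run* is a sequence of steps of the following kinds:

- **drive** from $(w,q)$ to $(w,q')$ along an edge whose trace lies in $Z_\gamma$;
- **push** from $(w,q)$ to $(w\gamma',q)$, or **pop** in the reverse direction, when $\gamma'$ grazes $\gamma$ at $x(q)$.

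**Theorem 9.** (Stack Structure) The walks leaving $q$ are exactly the edge sequences of the runs leaving a given position $(w,q)$. During a run, the configuration is $[w',x]$, where $w'$ is the current word and $x$ is the current location. For a finite walk, the run can be chosen to end with any word representing the final configuration.

*Proof.* Pushes and pops preserve the configuration. During a drive, the curve defining $[w',x]$ varies continuously with $x$. So $[w',x]$ follows a lift of the trace.

Conversely, lift a walk starting from $[w,x(q)]$. For each edge, choose a word representing its lifted midpoint. The cell of its top contains the whole trace. By uniqueness of path lifting, this word represents the whole lifted edge. Lemma 8 supplies the pushes and pops between consecutive edges and at the ends. ∎

### B. Plans

**Definition 10.** (Plan) A *type* is a triple $(q,\gamma,q')$. Let $K\le|Q|^2(n^2+1)$ be the number of types. A *plan* is a finite tree with a type, a cost $c$, a number of marks $m$ and a *reach* $h$. Plans are built by three rules.

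1. **Leaf.** An edge $e$ from $q$ to $q'$ with trace in $Z_\gamma$ is a plan of type $(q,\gamma,q')$. It has the cost and mark of $e$. Its reach is the maximum of $|x-v_\gamma|$ on the trace.
2. **Join.** Plans of types $(q,\gamma,q'')$ and $(q'',\gamma,q')$ give a plan of type $(q,\gamma,q')$. Costs and marks add. The reach is the larger of the two reaches.
3. **Wrap.** Suppose $\gamma'$ grazes $\gamma$ at both $x(q)$ and $x(q')$. A plan of type $(q,\gamma',q')$ then gives a plan of type $(q,\gamma,q')$. Cost and marks are unchanged. The reach increases by $\ell(\gamma')$.

**Lemma 11.** Let $w$ be any word with top $\gamma$. A plan $t$ of type $(q,\gamma,q')$ describes a run from $(w,q)$ to $(w,q')$ that keeps $w$ as a prefix. Its maximum tether length is $|w|+h(t)$. Conversely, the edge sequence of every such run with at least one drive is described by a plan of this type.

*Proof.* Read a join as concatenation, and a wrap as a push, the inner run and a pop. The formula for the tether length follows from (1) by induction.

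For the converse, split the run whenever its word equals $w$. Each part is a single drive, or an excursion from a push to its matching pop. An excursion without a drive does not change the state and can be deleted. Apply induction inside the other excursions, wrap the results, and join the parts. ∎

Call a plan *reduced* if no type repeats along a path from the root to a leaf. A reduced plan has at most $K$ levels and fewer than $2^K$ nodes.

**Lemma 12.** (Pruning) Replacing a subplan by one of its own subplans of the same type increases neither the cost nor the reach of the whole plan. Hence every plan can be replaced by a reduced plan of the same type with no greater cost or reach.

*Proof.* Cost and reach never decrease from a child to its parent, and both are monotone in the children's values. Each replacement removes nodes, so the process ends. ∎

## V. Convexity and Reduction to a Finite Roadmap

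Draw the circle of radius $r$ about each vertex. The *tangent roadmap* contains the segments joining two of $p_0,\dots,p_N$, the tangents from these points to the circles, the common tangents of the circles, and the arcs between consecutive tangency points. Only edges contained in $\mathcal C$ are kept. A tangent of length zero contributes just a node. The roadmap has $O((n+N)^2)$ edges, and for $r=0$ it is the visibility graph.

We use the standard description of locally shortest paths in $\mathcal C$ [20], [21]. For $r>0$, such a path is continuously differentiable and consists of finitely many segments and arcs of these circles. For every $r\ge0$, such a path between two of the points $p_i$ is a walk in the roadmap.

The next statement is the convexity theorem of [1]. We give a separate proof for polygonal environments. Let $\tilde{\mathcal C}$ be the preimage of $\mathcal C$ in $X$.

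**Lemma 13.** (Workspace Convexity [1]) Along a shortest path $\beta$ in $\tilde{\mathcal C}$, the function $D$ attains its maximum at an endpoint.

*Proof.* For $r=0$ this is part of Remark 2. Let $r>0$ and parametrise $\beta$ by arc length. Suppose the maximum $F$ of $f=D\circ\beta$ exceeds both end values, and let $f(s)=F$.

By Theorem 9 and (1), on each side of $s$ we locally have $f=\text{const}+|\beta-a|$ for a fixed head $a$. We have $a\ne\beta(s)$, because $r>0$ and $F>0$. Write $a=\beta(s)-\lambda u$, where $\lambda>0$ and $u$ is the final unit direction of the tether. The vector $u$ is the same on both sides. Both one-sided derivatives of $f$ equal $\langle u,\beta'(s)\rangle$, so $u\perp\beta'(s)$.

If $\beta$ were straight on one side, $f$ would exceed $F$ there. So each side is an arc with centre $\beta(s)\pm ru$. If the centre is $\beta(s)+ru$, or if $\lambda<r$, then $\beta(s)$ is the unique point of that circle nearest to $a$. Again $f$ would exceed $F$. Thus both arcs have centre $v=\beta(s)-ru$, and $\lambda\ge r$. In particular, the tether ends with the radius from $v$.

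Let $I$ be a connected component of $f^{-1}(F)$. It is a closed interval, possibly a point, avoiding the ends of $\beta$. By the preceding paragraph, on a neighbourhood of $I$ the path runs along one circle about one lifted vertex $\tilde v$. The angle $\varphi$ of its radius, measured in the corner of the environment at $\tilde v$, is strictly monotone there.

Let $\varphi_0$ be the direction at $\tilde v$ of the shortest curve back to $\tilde p_0$. The tether ends with the radius exactly when $|\varphi-\varphi_0|\ge\pi$, and then $f=D(\tilde v)+r$. This holds throughout $I$, so $F=D(\tilde v)+r$. By monotonicity, the inequality also holds just beyond one end of $I$. Hence $f=F$ there, contradicting the choice of $I$. ∎

Take an admissible motion for TMV, TTSP or the patrol problem. Replace each lifted leg by a shortest path in $\tilde{\mathcal C}$ with the same ends. Such a path exists because $\tilde{\mathcal C}$ is closed in a proper space. No leg becomes longer, the configurations at the goals are unchanged, and Lemma 13 preserves admissibility. *It therefore suffices to solve these problems on the tangent roadmap.*

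## VI. Solutions to Problems

### A. Solution to Finite Tethered Missions

**Theorem 14.** For a finite mission, the following hold.

(a) In time polynomial in $|G|$, $n$ and $1/\varepsilon$, one can compute a set of walks from $q_0$ to $q_f$ that return home, together with their costs and maximum tether lengths. For every feasible $L$, the set contains an admissible walk of cost at most $1+\varepsilon$ times the optimum for that $L$.

(b) The least feasible $L$, and an optimal walk for $L=\infty$, can be computed exactly in polynomial time.

(c) Suppose every cost has the form $a+b\sqrt2$ with non-negative integers $a,b$, as on a grid map. Then an exactly optimal admissible walk can be computed in time polynomial in $|G|$, $n$ and the optimal cost.

*Proof.* By Theorem 9 and Lemma 11, we seek a cheapest plan of type $(q_0,\bot,q_f)$ with reach at most $L$. By Lemma 12, a feasible instance has a reduced optimal plan $t^*$. We first prove (a).

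**Stage 1: Cost Normalisation.** Try every edge cost $c^*$ as the largest one used in $t^*$. Delete the more expensive edges, and raise every remaining cost to at least $c_-=\varepsilon c^*/(3\cdot2^K)$. For the correct guess, the cost of $t^*$ grows by a factor at most $1+\varepsilon/3$.

Every plan with at most $K$ levels now has cost in $[c_-,2^Kc^*]$. Divide this range into classes whose endpoints have ratio $e^{\varepsilon/(4K)}$. There are
$$O\big(K(K+\log(1/\varepsilon))/\varepsilon\big)$$
classes. If $c^*=0$, use a single class.

**Stage 2: Plan Collection.** To *trim* a set of plans, keep one of least reach for each type and cost class. Let $\mathcal A_1$ be the trimmed set of leaves. Obtain $\mathcal A_{j+1}$ by adding to $\mathcal A_j$ all joins and wraps of its members, and trimming.

We claim that every plan $t$ with at most $j$ levels has a representative $t'\in\mathcal A_j$ of the same type with
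$$h(t')\le h(t),\qquad c(t')\le e^{j\varepsilon/(4K)}c(t).$$
For the induction step, replace the children of the root by their representatives. The root's rule still applies, since it depends only on types. Reach does not increase, and the cost factor is preserved because costs add. Trimming contributes one more factor $e^{\varepsilon/(4K)}$ and does not increase reach. The representative of a leaf is simply carried over and trimmed. This proves the claim.

**Stage 3: Selecting the Solution.** Output the members of $\mathcal A_K$ of type $(q_0,\bot,q_f)$, over all guesses. The representative of $t^*$ has reach at most $L$. Its original cost is at most
$$e^{\varepsilon/4}(1+\varepsilon/3)\,\mathrm{OPT}\le(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.$$
All lists have polynomial size, and $L$ was not used to construct them.

For (b), skip Stage 1 and keep one plan per type, of least reach or of least cost respectively. The same induction has no loss. In particular, it finds the least reach of every type.

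For (c), first test feasibility by (b). Put the cost of each subdivided edge entirely on its last piece. For a bound $B$, discard plans of cost above $B$ and make each exact cost a class. There are at most $(B+1)^2$ classes, and trimming has no loss. Double $B$ until an admissible solution appears. ∎

**Remark 15.** (Other Boundary Conditions) To start from a given admissible configuration, prepend a zero-cost chain of edges tracing its tether. To prescribe an admissible final configuration, append a chain tracing its tether backwards. To leave the final tether unspecified, append a zero-cost visibility graph along which any tether can be retraced. Theorem 14 therefore covers these variants too.

### B. Solution to Tethered Multi-Goal Visiting

**Theorem 16.** For a circular robot of any radius $r\ge0$, there is an algorithm that either reports correctly that TMV is infeasible or returns an admissible solution of length at most $(1+\varepsilon)\mathrm{OPT}$. Its running time is polynomial in $n$, $N$ and $1/\varepsilon$.

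Let $U$ be the length of the shortest untethered path in $\mathcal C$ through $p_0,p_1,\dots,p_N$ in order. If $L\ge U$, an exactly optimal solution is found in time polynomial in $n$ and $N$.

*Proof.* Take copies $0,\dots,N$ of the tangent roadmap, with edges in both directions and lengths as costs. For every edge entering $p_i$, add a parallel edge from copy $i-1$ to copy $i$. Start at $p_0$ in copy $0$ and finish at $p_0$ in copy $N$. By Section V, this mission has the same optimum as TMV. Apply Theorem 14(a).

Following the untethered path and retracing it returns home after a distance $2U$. So the optimum for $L=\infty$ has length at most $2U$. Its lift is a closed curve through $\tilde p_0$, and therefore satisfies $D\le U$. If $L\ge U$, it is admissible, and Theorem 14(b) finds it. ∎

Indexing the copies by subsets of visited goals gives the same approximation guarantee for TTSP in time $2^{O(N)}\mathrm{poly}(n,1/\varepsilon)$.

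### C. Solution to Tethered Patrols

**Remark 17.** (One Round Is Not Enough) Let the roadmap consist of two unit-sided triangles $a,b$ sharing the base point, each surrounding its own obstacle. Let the tether be long. A round visits the twelve successive corners of $aba^{-1}b^{-1}$.

A closed walk that restores the tether has even length, and the direct twelve-step round does not restore it. So a patrol with a period of one round costs at least $14$ per round.

Replacing the last step of a loop by two steps backwards still visits its corners in order, but cancels the loop at extra cost $1$. Over three rounds, cancel loops $2,5,8,11$. What remains is
$$aa^{-1}\,b^{-1}b\,a^{-1}a\,bb^{-1}=1.$$
The cost per round is $40/3<14$. This phenomenon is familiar from the cancellation norm of free groups [22].

Pruning can remove marks, so reduced plans no longer suffice. We first bound the logarithm of the size of a good plan, and then search all plans up to that size. Let $\sigma=c_{\max}/c_{\min}$ be the ratio of the largest to the smallest edge cost. Subdivision increases $\log\sigma$ by only $O(\log n)$.

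**Lemma 18.** There is an integer $S=O(K+\log(n\sigma/\varepsilon))$ with the following property. For every plan $t$ with $m(t)\ge1$, some plan $t'$ of the same type has at most $2^S$ nodes and satisfies
$$h(t')\le h(t),\qquad m(t')\ge1,\qquad \frac{c(t')}{m(t')}\le\Big(1+\frac\varepsilon3\Big)\frac{c(t)}{m(t)}.$$

*Proof.* Let $t$ have $\nu$ nodes. In a chain of consecutive wraps, the heads are distinct vertices on one segment, so the chain has at most $n$ wraps. Hence $t$ has at least $\nu/(2n+2)$ leaves, and $c(t)\ge\nu c_{\min}/(2n+2)$. Put
$$B=\big\lceil12(n+1)(K+1)2^K\sigma/\varepsilon\big\rceil.$$
If $\nu\le B$, take $t'=t$. Otherwise repeatedly detach a minimal subtree with at least $B$ remaining nodes. This partitions $t$ into $J\le2\nu/B$ connected pieces, each with at most $2B$ nodes.

For each piece $P$, construct a plan $t_P$ from $t$ as follows. Prune the path from the root to the top node of $P$ until its types are distinct. Then replace each subplan hanging from this path, or below $P$, by a reduced plan. By Lemma 12, $h(t_P)\le h(t)$. The root type is unchanged, and all leaves of $t$ that lie in $P$ survive.

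Over all pieces, $J-1$ subplans hang below a piece, and at most $JK$ hang from the pruned paths. Therefore
$$\sum_Pc(t_P)\le c(t)+J(K+1)2^Kc_{\max}\le\Big(1+\frac\varepsilon3\Big)c(t),\qquad\sum_Pm(t_P)\ge m(t).$$
Some $t_P$ with at least one mark has the required ratio. It has at most $2B+K+(4B+K)2^K$ nodes. ∎

Say that $t'$ *$\rho$-covers* $t$ if they have the same type and
$$h(t')\le h(t),\qquad c(t')\le\rho\,c(t),\qquad m(t')\ge m(t)/\rho.$$

**Lemma 19.** In time polynomial in $|G|$, $n$, $S$, $\log\sigma$ and $1/\varepsilon$, one can compute a list containing an $e^{\varepsilon/8}$-cover of every plan with at most $2^S$ nodes.

*Proof.* A *frame* $F$ is a plan with one subplan replaced by a hole of a specified type. Write $F[t]$ for the result of inserting $t$. The subplans hanging from the path between the hole and the root are its *side plans*. Its cost and marks are their totals. Its *offset* $\ell(F)$ is the total link length added by the wraps on that path.

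If all side plans have reach at most $\theta$, then
$$\ell(F)+h(t)\ \le\ h(F[t])\ \le\ \ell(F)+\max\{\theta,h(t)\}.\tag{2}$$
An *elementary* frame is the identity, one wrap, or one join with a side plan on either side. Cost, marks and offset add when frames are composed. Covering is defined for frames with the same root and hole types, using offset in place of reach.

To *$\rho$-trim* a set, first discard everything of cost above $2^{S+1}c_{\max}$. Classify the rest by their types and by the intervals $[\rho^i,\rho^{i+1})$ containing their cost and their marks, with zero as a separate class. In each class, keep one of least reach, or of least offset for frames.

Every item within the cost cap is $\rho$-covered by a kept item. The number kept is polynomial in $K$, $S$, $\log\sigma$ and $1/\log\rho$. Every cover needed below costs at most $e^{\varepsilon/8}2^Sc_{\max}$, so the cap never removes one.

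Put $\delta=\varepsilon/(24(S+1))$. We construct $e^\delta$-trimmed lists $\mathcal A_0,\dots,\mathcal A_S$ such that $\mathcal A_s$ contains an $e^{3(s+1)\delta}$-cover of every plan with at most $2^s$ nodes. Their sizes have a common polynomial bound $\Lambda$. The list $\mathcal A_0$ is obtained by trimming the leaves. Given $\mathcal A_{s-1}$, let $\mathcal E$ be the set of elementary frames whose side plan, if any, belongs to $\mathcal A_{s-1}$.

*Frames below a threshold.* For each $\theta\in\{0\}\cup\{h(t):t\in\mathcal A_{s-1}\}$, start with the members of $\mathcal E$ having no side plan of reach above $\theta$. Repeat $S$ times: compose all compatible pairs and $e^{\delta/S}$-trim. Call the result $\mathcal F_\theta$.

By induction, $\mathcal F_\theta$ contains an $e^\delta$-cover of every composition of at most $2^S$ of the starting frames, as long as $e^\delta$ times its cost is within the cap. All side plans in $\mathcal F_\theta$ have reach at most $\theta$.

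*Applying the frames.* Start from $\mathcal A_{s-1}$ and put $R=2\Lambda+1$. Repeat $R$ times: apply every compatible frame of $\mathcal E\cup\bigcup_\theta\mathcal F_\theta$ to every current plan, and $e^{\delta/R}$-trim. Finally $e^\delta$-trim to obtain $\mathcal A_s$. All of this takes polynomial time.

*Correctness.* Let $t$ have at most $2^s$ nodes. Descend from its root to a leaf, always choosing a largest child. Every side plan of this path has at most $2^{s-1}$ nodes. Replace these side plans and the final leaf by their covers in $\mathcal A_{s-1}$. The resulting plan $t_1$ is an $e^{3s\delta}$-cover of $t$. It consists of at most $2^s$ frames of $\mathcal E$ applied to a member of $\mathcal A_{s-1}$.

Read these frames from the inside outwards. Call a join a *record* if its side plan has greater reach than all earlier side plans. There are at most $\Lambda$ records. Thus the sequence consists of at most $R$ blocks, each being a record or a stretch without records.

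Consider a stretch $F$, applied in $t_1$ to the subplan $u$. Let $\theta$ be the reach of the preceding record's side plan, or $0$ if there is none. All side plans of $F$ have reach at most $\theta$, whereas $h(u)\ge\theta$. Let $F'\in\mathcal F_\theta$ cover $F$. For every cover $u'$ of $u$, (2) gives
$$h(F'[u'])\le\ell(F')+\max\{\theta,h(u')\}\le\ell(F)+h(u)\le h(F[u]).$$
So we may replace each stretch by its cover and apply each record unchanged, without increasing reach.

Since costs and marks add, these replacements together lose one factor $e^\delta$. The $R$ intermediate trims lose another, and the final trim loses a third. Hence $\mathcal A_s$ contains an $e^{3(s+1)\delta}$-cover of $t$. Taking $s=S$ proves the lemma. ∎

**Theorem 20.** For a perpetual mission, there is an algorithm that either reports correctly that it is infeasible or returns an admissible, eventually periodic walk. The cost per mark of this walk is at most $1+\varepsilon$ times the optimum over all admissible infinite walks. The running time is polynomial in $|G|$, $n$, $\log\sigma$ and $1/\varepsilon$.

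The same guarantee holds for Problem 5 in time polynomial in $n$, $N$, $\log\sigma$ and $1/\varepsilon$, where $\sigma$ is the ratio of the longest to the shortest edge of the tangent roadmap.

*Proof.* **Stage 1: Reaching the Patrol.** Let $W(q,\gamma)$ be the least $|w|$ among admissibly reachable positions $(w,q)$ with top $\gamma$. Let $h^*(q,\gamma,q')$ be the least reach of that type, computed as in Theorem 14(b).

A run from $(\bot,q_0)$ splits, at the pushes that are never undone, into runs that keep their initial word as a prefix. By Lemma 11, the values $W$ are thus obtained from $W(q_0,\bot)=0$ by two kinds of update:

- offer $W(q,\gamma)$ to $(q',\gamma)$ if $W(q,\gamma)+h^*(q,\gamma,q')\le L$;
- offer $W(q,\gamma)+\ell(\gamma')$ to $(q,\gamma')$ if $\gamma'$ grazes $\gamma$ at $x(q)$.

An offer is never smaller than its source value. A smaller source value permits every update that a larger one permits, with no larger offer. Dijkstra's algorithm therefore computes $W$ and runs attaining it.

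**Stage 2: Reduction to One Plan.** Links have positive length, so there are finitely many admissible positions. Every finite admissible run decomposes into cycles and a simple path in the graph of these positions. It follows that the mission is feasible exactly when some reachable admissible cycle has a mark. The optimum $\lambda^*$ is the least cost per mark of such a cycle.

Start a cycle at a word with the fewest links. That word remains a prefix throughout, so Lemma 11 applies. Hence
$$\lambda^*=\min\Big\{\frac{c(t)}{m(t)}:\ t\text{ has type }(q,\gamma,q),\ m(t)\ge1,\ W(q,\gamma)+h(t)\le L\Big\},\tag{3}$$
where $q$ and $\gamma$ also vary. Conversely, any plan in (3) can be repeated forever after the run from Stage 1.

**Stage 3: Selecting the Solution.** Compute the list of Lemma 19, with $S$ from Lemma 18. Select its best member satisfying the conditions in (3), and report infeasibility if there is none. Neither lemma increases reach. So a feasible instance yields a member with ratio at most
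$$e^{\varepsilon/4}(1+\varepsilon/3)\lambda^*\le(1+\varepsilon)\lambda^*.$$

For Problem 5, use the mission graph of Theorem 16 with copy $N$ identified with copy $0$. Mark the edges that complete a round, and apply Section V. ∎

## VII. Hardness Results

The factor $1+\varepsilon$ in Theorem 16 reflects the complexity of the problem.

**Theorem 21.** Deciding whether TMV has a solution of length at most $B$ is NP-hard. This holds in rectilinear environments with rational coordinates, for any fixed rational radius $r\ge0$. It holds even under the promise that a negative instance has no solution of length at most $B+\frac12$ with tether length $L+\frac12$.

*Proof.* We reduce from Subset Sum [23]. Given positive integers $a_1,\dots,a_k$ and $T\le A=\sum_i a_i$, the question is whether some index set $I$ has $a(I)=\sum_{i\in I}a_i=T$.

*Construction.* Place $k$ rectangles from left to right, with their bottom sides on a horizontal line. Rectangle $i$ has width $4a_i$ and height $a_i$. Put $p_i$ at the middle of its top side. Along the line, use $k+1$ unit connectors to join $p_0$, the successive rectangles, and a last goal $p_{k+1}$.

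Let $H$ be the graph formed by the connectors and the rectangle boundaries. Its nodes are the corners and the points $p_i$, and its edge lengths are positive integers. Rectangle $i$ offers a bottom route of length $4a_i$ and a top route of length $6a_i$, with $p_i$ halfway along the latter. Set
$$L=k+1+4A+2T,\qquad B=2(k+1+7A-T),\qquad\eta=\frac1{8B}.$$
Note that $L\le B$. Let $\mathcal M_{\rm free}=H+[-\eta,\eta]^2$. A robot of radius at most $\eta$ can follow $H$. Enlarging the whole instance accommodates any other fixed radius.

*From a subset to a motion.* Suppose $a(I)=T$. Travel to $p_{k+1}$ by the top routes for $i\in I$ and the bottom routes otherwise. Before each bottom route, make a side trip of length $3a_i$ to $p_i$ and come back the same way. From $p_{k+1}$, retrace the through route.

The total length is $2(k+1)+12T+14(A-T)=B$. The through route has length $L$. A side trip extends the tether by at most $3a_i<4a_i$, so the whole motion is admissible.

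*From a motion to a subset.* Suppose there is a solution of length at most $B+\frac12$ with tether length at most $L+\frac12$. The environment is tiled by squares of side $2\eta$ at the nodes of $H$ and corridors along its edges. An edge of length $\ell$ gives a corridor of length $\ell-2\eta\ge(1-2\eta)\ell$. In $X$, these tiles are arranged as the tree covering $H$, and each corridor separates $X$.

Let $Y$ be the subtree spanned by $\tilde p_0$ and the configurations at which the goals are visited. Let $P$ be its path from $\tilde p_0$ to the last goal. Write $g$ for total edge length. The closed lifted motion crosses each corridor of $Y$ at least twice, and the tether at the last goal crosses each corridor of $P$. Thus
$$2(1-2\eta)g(Y)\le B+\tfrac12,\qquad(1-2\eta)g(P)\le L+\tfrac12.$$
By integrality and the choice of $\eta$, we get $2g(Y)\le B$ and $g(P)\le L$.

Let $I$ index the rectangles whose entire top route lies in the projection of $P$. This projection also contains all connectors and the bottom route of every other rectangle. Hence $g(P)\ge k+1+4A+2a(I)$, which gives $a(I)\le T$.

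The projection of $Y$ is connected and contains all goals. For $i\notin I$, it therefore contains half the top route as well as the bottom route, a length of $7a_i$. For $i\in I$, it contains a length of at least $6a_i$. Hence $g(Y)\ge k+1+7A-a(I)$, which gives $a(I)\ge T$. So $a(I)=T$. ∎

**Remark 22.** (Size of the Configuration Lists) Take all $a_i=1$ and $T=k$ in this construction. Then $n$ and $L$ are $O(k)$, but all $2^k$ through routes give distinct admissible configurations at the last goal. Any solver that lists the goal configurations takes exponential time on this family.

## VIII. Conclusion

For a circular robot with a taut, possibly self-crossing tether among polygons, TMV is weakly NP-hard and has a fully polynomial approximation scheme that respects the tether length exactly. Workspace convexity reduces the motion to a finite roadmap, and the stack structure removes the need to list configurations. The second step also applies to general finite mission graphs and to perpetual patrols.

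The polynomials have high degree. We have neither optimised them nor carried out experiments. Our bound for TTSP remains exponential in the number of goals. The method also does not handle a ban on self-crossing, because that condition depends on the whole stack.
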